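# Minimax Rates for Linear Policy Evaluation with I.I.D. Samples: the Mixing Time Enters to the Fourth Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobeissi and Berthier (2026) introduced PCTD(0), which learns a value function up to an additive constant from $n$ i.i.d. transitions. Without discounting, its variance term is of order $d\sigma^2/(g^2n)$, where $g$ is the spectral gap. We ask whether $1/g$ can be replaced by the mixing time $\tau$, which bounds the condition number of the Bellman equation. No estimator achieves this, even when the value function is exactly linear in perfectly conditioned features. The minimax variance term is of order (i) $d\sigma^2\tau^4/n$ for i.i.d. transitions, (ii) $d\sigma^2\tau^4/(\ell^2n)$ for rollouts of length $\ell\le\tau$, and (iii) $d\sigma^2\tau^{8/3}/n$ when each sampled state has two independent successors. PCTD(0) attains the first rate with no spectral gap assumption, and multi-step and residual variants attain the others. With i.i.d. transitions, uniformly consistent estimation becomes impossible at discount factors $1+\Theta(\tau^{-2})$, although the Bellman equation stays well conditioned up to $1+\Theta(\tau^{-1})$.

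## 1 INTRODUCTION

Temporal-difference (TD) learning (Sutton, 1988) is the standard way to evaluate a policy with linear function approximation. Its error bounds deteriorate as the discount factor $\gamma$ approaches one. Part of this loss comes from the constant component of the value function, which is irrelevant for comparing states.

Kobeissi and Berthier (2026) remove this component by running TD(0) on the difference of two independent transitions. For the resulting method, PCTD(0), their Theorem 3.8 gives a mean-square error of order
$$\frac{|\theta_0-\theta^*|^2+d\sigma^2}{(1-(1-g)\gamma)^2\,n},\qquad \gamma<\frac1{1-g}.$$
Here $d$ is the number of features, $\sigma^2$ bounds the variance of the temporal difference, and $1-g$ is the norm of the transition operator on centered functions. The rate is *robust*: it does not involve the conditioning of the features.

For reversible chains, $1/g$ is at most of order $\tau$. For other chains it can be much larger. A state made of the last two bits of an i.i.d. sequence has $\tau=2$ and $g=0$. Yet the map from rewards to centered values always has norm $O(\tau)$. One may therefore hope for an error $d\sigma^2\tau^2/n$, valid up to $\gamma=1+c/\tau$, at least when the features represent the value function exactly. We show that both hopes fail, and we determine the correct rates.

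**Contributions.**

- Theorem 3.1 is a lower bound for all estimators. For i.i.d. transitions and $\gamma=1$, it is of order $d\sigma^2\tau^4/n$. It also covers any number of rollouts of any length from each sampled state.
- Theorem 3.2 is a robust upper bound with a matching variance term. For i.i.d. transitions the method is PCTD(0). With several rollouts per state, it is a centered form of Baird's residual algorithm.
- Theorem 3.4 shows that the largest usable discount factor for i.i.d. transitions is $1+\Theta(\tau^{-2})$.

| Result | Data per sampled state | Assumption | Variance term | Bound |
|---|---|---|---|---|
| Kobeissi and Berthier | one transition | gap $g$ | $d\sigma^2g^{-2}/n$ | upper |
| This paper | one transition | mixing time $\tau$ | $d\sigma^2\tau^4/n$ | upper and lower |
| This paper | a rollout of length $\ell\le\tau$ | mixing time $\tau$ | $d\sigma^2\tau^4/(\ell^2n)$ | upper and lower |
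| This paper | $b$ successors, $2\le b\le\tau$ | mixing time $\tau$ | $d\sigma^2\tau^{8/3}/(b^{2/3}n)$ | upper and lower |

*Table 1: Rates for $\gamma=1$, where $n$ counts all observed transitions.*

**Plan of the paper.** Section 2 discusses earlier work and Section 3 states the results. Section 4 gives the tool behind the upper bound, and Section 5 builds the hard instances. Section 6 concludes. The proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $|x|_S^2=x^\top Sx$. Symmetric matrices are compared in the positive semi-definite order. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 RELATED WORKS

### 2.1 Convergence rates

Robust $O(1/n)$ rates go back to Bach and Moulines (2013) for least squares. Kobeissi and Berthier (2026), the closest work to ours, obtained them for TD(0) and PCTD(0). Undiscounted TD learning was analyzed by Tsitsiklis and Van Roy (1999). Tian et al. (2026) give bounds that are quadratic in a condition number defined through the Dirichlet form. Duan and Wainwright (2022) study multi-step methods on a single path.

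### 2.2 Lower bounds

Duan et al. (2024) prove minimax bounds in terms of $(1-\gamma)^{-1}$. Li et al. (2023) compute a local asymptotic risk for the *projected* fixed point, which may be far from the true value function. Arda and Eryilmaz (2026) give a lower bound for an average-reward linear critic. They use reset chains with a gap of order $1/\tau$, so the distinction studied here does not arise.

Hiding dynamics in a large state space is an established technique (Mou et al., 2023; Foster et al., 2022; Jia et al., 2024). Those works concern misspecification or off-policy data. Our instances are on-policy and exactly realizable.

### 2.3 Non-reversible chains and sampling schemes

A persistent velocity can reduce the mixing time of a walk to its square root (Diaconis et al., 2000; Chen et al., 1999). Our chains are built on this idea. What we add is a velocity that short rollouts cannot detect, and rewards that keep the value function independent of it. Inequality (5) below is a standard comparison between mixing times and gaps; see Chatterjee (2023).

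Baird (1995) proposed mixing TD with residual gradients, using two successors of each state. Our version is a split-sample instrumental-variable method, in the spirit of Angrist and Krueger (1995) and Bradtke and Barto (1996).

## 3 CONTEXT AND MAIN RESULTS

### 3.1 Mathematical setting

A Markov reward process (MRP) on a finite set $\mathcal X$ specifies the joint law of the reward $R$ and the next state $X'$, given the state $X$. Let $P$ be its transition matrix and $\bar R(x)=\mathbb E[R\mid X=x]$. Fix an integer $\tau\ge1$ and a discount factor $0\le\gamma\le1+\frac1{4\tau}$.

**A1.** $P$ has an invariant law $\mu$, and $\max_x\|P^\tau(x,\cdot)-\mu\|_{\rm TV}\le\frac14$.

Write $\Pi f=\int f\,d\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $j\ge1$, the operator $P^{j\tau}-\Pi=(P^\tau-\Pi)^j$ has norm at most $2^{-j}$ on $L^\infty$ and at most $2$ on $L^1(\mu)$. The Riesz–Thorin theorem gives
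$$\|(P^t-\Pi)f\|\le2^{(1-\lfloor t/\tau\rfloor)/2}\|f\|.\tag{1}$$
Since $\gamma^\tau\le e^{1/4}<\sqrt2$, the centered value function
$$V=\sum_{t\ge0}\gamma^t(P^t-\Pi)\bar R$$
is well defined. It satisfies $V-\gamma PV=\bar R-\Pi\bar R$ and $\|V\|\le C\tau\|\bar R\|$.

**A2.** The features $\varphi:\mathcal X\to\mathbb R^d$ satisfy $|\varphi|\le1$ and $\operatorname{Cov}_\mu(\varphi)>0$. For some $\theta^*$ with $|\theta^*|\le D$, the function $V-\varphi^\top\theta^*$ is constant.

**A3.** $\operatorname{Var}(R+\gamma V(X')\mid X=x)\le\sigma^2$ for every $x$.

In the *$(b,\ell)$ sampling scheme*, states called roots are drawn independently from $\mu$. From each root we observe $b$ conditionally independent rollouts of $\ell$ transitions, with all their states and rewards. The total number of transitions is $n$. The usual i.i.d. model is $b=\ell=1$.

The minimax risk is
$$\mathcal R_n=\inf_{\widehat V}\ \sup\ \mathbb E\big[\operatorname{Var}_\mu(\widehat V-V)\big],$$
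where the supremum runs over all finite instances satisfying A1–A3. The estimator knows $\mathcal X,\varphi,\tau,\gamma,\sigma,D$ and may return any function. Define
$$\lambda=\begin{cases}\min\{\tau^{-1},\ \ell\tau^{-2}\}&\text{if }b=1,\\ \min\{\tau^{-1},\ (b\ell)^{1/3}\tau^{-4/3}\}&\text{if }b\ge2,\end{cases}\qquad\quad\kappa=|1-\gamma|+\lambda.$$
The quantity $\lambda$ will play the role of the spectral gap.

### 3.2 The lower bound

**Theorem 3.1.** *For all values of the parameters above,*
$$\mathcal R_n\ge c\,\min\Big\{\frac{d\sigma^2}{\kappa^2n},\ \frac{\sigma^2}{\kappa},\ \frac{D^2}{d}\Big\}.$$
*The bound holds on instances with uniform $\mu$, rewards $\pm\sigma/2$, feature covariance $I_d/(2d)$ and spectral gap $g\ge\lambda$.*

For $b=\ell=1$, these instances satisfy the assumptions of Kobeissi and Berthier with $g=\tau^{-2}$. Their variance term is thus optimal even among chains that mix in $g^{-1/2}$ steps. For $\gamma<1$, mixing improves on $d\sigma^2/((1-\gamma)^2n)$ only when $\tau\ll(1-\gamma)^{-1/2}$.

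The state space of the hard instances grows with $n$. For $b=\ell=1$ it has $O(d\tau^2n^2)$ elements. The theorem does not describe a fixed chain as $n\to\infty$.

### 3.3 A matching convergence rate

Each iteration of the following method uses two fresh roots $X_0,\widetilde X_0$ and their rollouts. For $1\le i\le b$, set
$$\phi=\frac{\varphi(X_0)-\varphi(\widetilde X_0)}2,\qquad \psi_i=\phi-\gamma^\ell\,\frac{\varphi(X_{i,\ell})-\varphi(\widetilde X_{i,\ell})}2,\qquad G_i=\sum_{t<\ell}\gamma^t\,\frac{R_{i,t}-\widetilde R_{i,t}}2.$$
Let $\hat\psi$ be the average of $\psi_i$ over $i\le\lfloor b/2\rfloor$, with $\hat\psi=0$ if $b=1$. Let $\check\psi$ and $\check G$ be the averages over the remaining indices. The update is
$$\theta_t=\theta_{t-1}-\alpha\,(\check\psi^\top\theta_{t-1}-\check G)\,(\phi+\eta\hat\psi).\tag{2}$$
We take $\alpha=\ell\kappa/7680$. We take $\eta=\lambda\tau^2/\ell$ if $b\ge2$ and $|1-\gamma|\le\lambda$, and $\eta=0$ otherwise. The output is $\widehat V=\varphi^\top\bar\theta_k$, where $\bar\theta_k=\frac1k\sum_{t<k}\theta_t$ and $k=\lfloor n/(2b\ell)\rfloor$.

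**Theorem 3.2.** *Assume A1–A3, $\ell\le\tau$, $n\ge2b\ell$ and $1-\frac1\ell\le\gamma\le1+\frac{\ell}{512\tau^2}$. Then*
$$\mathbb E\big[\operatorname{Var}_\mu(\widehat V-V)\big]\le C\,\frac{d\sigma^2+(b/\ell)\,|\theta_0-\theta^*|^2}{\kappa^2n}.$$

For $b=\ell=1$, (2) is PCTD(0). For $b=2$, $\ell=1$ and $\gamma=1$, it weights the residual gradient about $\tau^{2/3}$ times more than the TD direction. Neither the tuning nor the bound involves the feature covariance.

**Corollary 3.3.** *For $\ell$ and $\gamma$ as in Theorem 3.2, $D^2=d\sigma^2/b$ and $n\ge8bd/\kappa^2$,*
$$c\,\frac{d\sigma^2}{\kappa^2n}\le\mathcal R_n\le C\,\frac{d\sigma^2}{\kappa^2n}.$$

This follows from the two theorems with $\theta_0=0$, since $\ell\kappa\le2$. The choice of $D$ only serves to absorb the initial error. On the subclass $\operatorname{Cov}_\mu(\varphi)\ge I_d/(2d)$, Proposition 4.1 makes that term $O(n^{-2})$ uniformly. The bounds then match for every $D$ and all large $n$.

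At $\gamma=1$, rollouts of length $\tau$ attain the hoped-for rate $d\sigma^2\tau^2/n$. The same number of independent transitions is worse by a factor of order $\tau^2$.

### 3.4 Discount factors beyond one

**Theorem 3.4.** *There is an absolute constant $C_1$ with the following property. If $b=1$ and $1+C_1\ell/\tau^2\le\gamma\le1+\frac1{4\tau}$, then for every $n$,*
$$\mathcal R_n\ge c\,\min\Big\{\frac{\sigma^2}{\gamma-1},\ \frac{D^2}d\Big\}.$$

This bound does not decay with $n$. Together with Theorem 3.2, it shows that the range of $\gamma-1$ covered by PCTD(0) is optimal up to a constant factor.

## 4 A RESULT ON LINEAR STOCHASTIC APPROXIMATION

Let $(h_t,\varepsilon_t)$ be i.i.d. copies of $(h,\varepsilon)\in\mathbb R^{d\times d}\times\mathbb R^d$. From a deterministic $\Delta_0$, consider
$$\Delta_t=(I-\alpha h_t)\Delta_{t-1}+\alpha\varepsilon_t,\qquad\bar\Delta_k=\frac1k\sum_{t<k}\Delta_t.$$
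Put $H=\mathbb Eh$ and $S=(H+H^\top)/2$.

**Proposition 4.1.** *Assume that $S\ge s_0I$ with $s_0>0$, that $\mathbb E\varepsilon=0$, and that*
$$\mathbb E[h^\top h]\le\beta S,\qquad\mathbb E[hh^\top]\le\beta S,\qquad\mathbb E[\varepsilon\varepsilon^\top]\le\nu S.$$
*For $\alpha=1/\beta$,*
$$\mathbb E|\bar\Delta_k|_S^2\le\frac{2\beta|\Delta_0|^2}{k}\min\Big\{1,\frac{4\beta^2}{s_0^2k}\Big\}+\frac{8\nu d}{k}.$$

The bias and covariance estimates in the proof follow Proposition 4.1 of Kobeissi and Berthier. Their resolvent estimates use the form of the TD(0) matrix, which (2) changes when $\eta>0$. We use an energy inequality instead.

## 5 THE HARD INSTANCES

### 5.1 A walk with a hidden drift

The parameters are an odd integer $L\ge3$, an integer $q\ge1$, a drift $\epsilon\in[0,\frac14]$, a reset probability $p\in[0,1]$, and a vector $\theta\in[-\vartheta,\vartheta]^d$.

A *position* is $z=(y,j)$, with $y\in\{0,\dots,L-1\}$ taken modulo $L$ and $j\in\{\pm1,\dots,\pm d\}$. With $(\mathbf e_i)$ the canonical basis, set
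$$\varphi(z)=\operatorname{sgn}(j)\sin(\pi y/L)\,\mathbf e_{|j|},\qquad v=\varphi^\top\theta.$$
Under the uniform law, $\varphi$ is centered with covariance $I_d/(2d)$.

A *register* is $U\in\mathbb G^q$, where $\mathbb G=\{0,\dots,10\tau-1\}$ is taken modulo $10\tau$. An entry $a$ encodes the number $u(a)=\frac{2a+1}{10\tau}-1\in(-1,1)$.

Put $\rho=(1-p)\cos(\pi/L)$. Let $w(0,j)=0$, and $w(y,j)=\frac{1-p}2\big(v(y+1,j)-v(y-1,j)\big)$ for $y\ne0$. Define two functions of the position:
$$a_0=\frac{2(1-\gamma\rho)}\sigma\,v,\qquad a_1=-\frac{2\gamma}\sigma\,w.$$
A transition from $(z,U)$ has four stages.

1. With $u=u(U_1)$, draw signs $(\xi,Z)\in\{\pm1\}^2$ with probability
$$\tfrac14\big[(1+\epsilon u\xi)(1+a_0Z)+\epsilon u\,a_1Z\big].\tag{3}$$
The reward is $R=\sigma Z/2$.
2. If $y=0$, redraw $j$ uniformly. In all cases, then replace $y$ by $y+\xi$.
3. Rotate the register to $(U_2,\dots,U_q,U_1)$. With probability $r=\min\{1,20/\tau\}$, *refresh* it by drawing it uniformly.
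4. With probability $p$, *reset* the position and the register by drawing both uniformly.

It remains to hide the register. We add to the state a label $i\in\{1,\dots,4n^2\}$, redrawn uniformly at every step. Given a table $W=(W_i)$ of elements of $\mathbb G^q$, we rename the state $(z,U,i)$ as $(z,U+W_i,i)$. This bijection defines an MRP $\mathsf M_{\theta,W}$. Its state space and features do not depend on $(\theta,W)$.

### 5.2 Properties of the construction

Let $\Xi=|1-\gamma|+L^{-2}+p$.

**Lemma 5.1.** *We have $\|a_0\|_\infty\le14\,\Xi\vartheta/\sigma$ and $\|a_1\|_\infty\le8\vartheta/(L\sigma)$. Suppose that $\Xi\vartheta^2\le c_0\sigma^2$ for a small absolute constant $c_0$. Then $|a_0|,|a_1|\le\frac12$, and (3) is a probability law. The uniform law is invariant and $g\ge p$. If A1 holds, then $V=v$ and A3 holds.*

The next two lemmas assume $\Xi\vartheta^2\le c_0\sigma^2$.

**Lemma 5.2.** *Let $C_0=5\cdot10^4$. Assumption A1 holds if $p\ge\min\{1,2/\tau\}$, or if $\epsilon\tau\ge C_0L\sqrt q$.*

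Let $\mathcal F$ consist of all sampled positions, all steps $\xi$, and all refresh and reset indicators. Given these indicators, the register entries ever drawn form an i.i.d. family, whose members we call *cells*. Each transition reads one cell in stage 1. Let $Q_\theta$ be the joint law of $\mathcal F$ and the reward signs.

**Lemma 5.3.** *Suppose that the $n$ transitions form a fixed forest with independent uniform roots, and that no cell is read more than $M$ times. Then*
$$\operatorname{KL}(Q_\theta\,\|\,Q_0)\le n\Big(\|a_0\|_\infty+14\,\epsilon^2\sqrt{M-1}\,\|a_1\|_\infty\Big)^2.$$

These lemmas explain the exponents. Take $\gamma=1$, and measure signals in units of $\vartheta/\sigma$.

For $b=1$, choose $q=\ell$, so that $M=1$. Positions and rewards then have exactly the same law as for a walk without drift, with a signal of size $L^{-2}$. Yet $L$ can be as large as $c\tau/\sqrt\ell$.

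For $b\ge2$, choose $q=1$ and $\epsilon\approx L/\tau$. Transitions that share a cell now give a second signal, of size $\sqrt{b\ell}\,L/\tau^2$. The two signals balance at $L^{-2}=(b\ell/\tau^4)^{1/3}$.

## 6 CONCLUSIONS

Under a mixing-time assumption, the gap in the PCTD(0) bound can be replaced by a quantity of order $\tau^{-2}$. With i.i.d. transitions, no estimator does better. Longer rollouts and repeated successors raise this quantity to $\lambda$, which never exceeds $\tau^{-1}$. We have not optimized the constants, and three questions remain open.

1. How many states are needed for the rate $\tau^4/n$ to appear?
2. Can these rates be attained without knowing $\tau$?
3. What is the optimal dependence on $D$ for ill-conditioned features?

## A Proofs of the upper bounds

### A.1 Proof of Proposition 4.1

Write $\Delta_t=\Delta'_t+\Delta''_t$, where $\Delta'$ starts at $\Delta_0$ and has no additive noise, and $\Delta''_0=0$. The assumptions give
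$$\mathbb E[(I-\alpha h)^\top(I-\alpha h)]\le I-\alpha S,\qquad\mathbb E[(I-\alpha h)(I-\alpha h)^\top]\le I-\alpha S.\tag{4}$$
In particular $\alpha S\le I$, and $I-\alpha H$ has operator norm at most one.

*First step: the bias.* By (4), $\mathbb E|\Delta'_{t+1}|^2\le\mathbb E|\Delta'_t|^2-\alpha\mathbb E|\Delta'_t|_S^2$. Summation and convexity give $\mathbb E|\bar\Delta'_k|_S^2\le\beta|\Delta_0|^2/k$.

We also have $\mathbb E|\Delta'_t|_S^2\le\beta(1-\alpha s_0)^t|\Delta_0|^2$. Minkowski's inequality then gives $\mathbb E|\bar\Delta'_k|_S^2\le4\beta^3|\Delta_0|^2/(s_0k)^2$.

*Second step: the covariance.* Since $\mathbb E\Delta''_t=0$, cross terms with fresh noise vanish. By (4) and induction, $\operatorname{Cov}(\Delta''_t)\le\alpha\nu I$. Hence the martingale differences $m_t=\varepsilon_t-(h_t-H)\Delta''_{t-1}$ have covariance at most $2\nu S$.

With $N_j=\alpha\sum_{i<j}(I-\alpha H)^i$, we have $\bar\Delta''_k=\frac1k\sum_{t=1}^{k-1}N_{k-t}m_t$. In terms of the Frobenius norm,
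$$\mathbb E|\bar\Delta''_k|_S^2\le\frac{2\nu}{k^2}\sum_{j<k}\|S^{1/2}N_jS^{1/2}\|_F^2.$$

*Third step: an energy inequality.* For a unit vector $x$, let $y_j=N_jS^{1/2}x$. Then $y_0=0$ and
$$y_{j+1}-y_j=\alpha(S^{1/2}x-Hy_j)=\alpha(I-\alpha H)^jS^{1/2}x.$$
The last expression has squared norm at most $\alpha$. Therefore
$$|y_{j+1}|^2-|y_j|^2\le\alpha\big(2|y_j|_S-2|y_j|_S^2+1\big)\le\alpha\big(2-|y_j|_S^2\big),$$
and so $\sum_{j<k}|y_j|_S^2\le2k$. Summing over an orthonormal basis gives $\mathbb E|\bar\Delta''_k|_S^2\le4\nu d/k$. We conclude with $|\bar\Delta_k|_S^2\le2|\bar\Delta'_k|_S^2+2|\bar\Delta''_k|_S^2$. ∎

### A.2 Proof of Theorem 3.2

*First step: consequences of mixing.* Put $s=\ell/(8\tau)$ and $\Gamma=\gamma^\ell$. The assumptions give $\Gamma\le1+s^2/4$, $|1-\Gamma|\ge\ell|1-\gamma|/2$ and $\ell\kappa\le2$.

Let $\Pi f=0$ and $J=\lceil3\tau/\ell\rceil\le4\tau/\ell$. By (1), $\frac12\|f\|\le\|f-P^{J\ell}f\|\le J\|f-P^\ell f\|$. Since $\|P^\ell f\|\le\|f\|$, we obtain
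$$2\langle f,f-P^\ell f\rangle\ge\|f-P^\ell f\|^2\ge s^2\|f\|^2.\tag{5}$$
It follows that
$$\langle f,f-\Gamma P^\ell f\rangle\ge(1-\Gamma+\Gamma s^2/2)\|f\|^2\ge\max\{|1-\Gamma|,\ s^2/4\}\|f\|^2.$$
In particular $\|f-\Gamma P^\ell f\|\ge|1-\Gamma|\,\|f\|$. The triangle inequality and (5) then give $2\|f-\Gamma P^\ell f\|\ge s\|f\|$.

Let $\bar\psi$ be the mean of $\psi_1$ given the roots. Define $\Sigma=\mathbb E[\phi\phi^\top]$, $A=\mathbb E[\bar\psi\bar\psi^\top]$ and $\Psi=\mathbb E[\psi_1\psi_1^\top]$. Let $S_0$ be the symmetric part of $\mathbb E[\phi\psi_1^\top]$.

For $f=x^\top(\varphi-\Pi\varphi)$, the quadratic forms of $2\Sigma$, $2S_0$ and $2A$ at $x$ are $\|f\|^2$, $\langle f,f-\Gamma P^\ell f\rangle$ and $\|f-\Gamma P^\ell f\|^2$. Thus
$$S_0\ge\max\Big\{|1-\Gamma|,\frac{s^2}4\Big\}\Sigma,\qquad A\ge\frac{s^2}4\Sigma,\qquad\Psi=2S_0+(\Gamma^2-1)\Sigma\le5S_0.\tag{6}$$

*Second step: the moments of the update.* Let $\zeta=\phi+\eta\hat\psi$. The error $\theta_t-\theta^*$ follows the recursion of Section 4, with
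$$h=\zeta\check\psi^\top,\qquad\varepsilon=\zeta\,(\check G-\check\psi^\top\theta^*).$$
Given the roots, $\zeta$ is independent of $(\check\psi,\check G)$, so $S=S_0+\eta A$.

Put $K=512/(\ell\kappa)\ge256$. By (6),
$$S\ge\max\Big\{\frac{\ell|1-\gamma|}2,\ \frac{(1+\eta)\ell^2}{256\tau^2}\Big\}\Sigma\ge\frac\Sigma K.$$
The last inequality holds because either $|1-\gamma|>\lambda$ or $(1+\eta)\ell/\tau^2\ge\lambda$.

Suppose $\eta\ne0$. Then $\kappa\le2\lambda$. Since $\lambda\tau\le1$ and $\lambda^3\tau^4\le b\ell$, both $\eta$ and $\eta^2/b$ are at most $1/(\ell\lambda)\le K/256$. Each of $\hat\psi,\check\psi$ averages at least $b/3$ conditionally i.i.d. terms. For either of them, denoted by $\psi$,
$$\eta^2\,\mathbb E[\psi\psi^\top]\le\eta^2(A+3\Psi/b)\le(\eta+15\eta^2/b)S\le KS/16.$$
This bound is trivial when $\eta=0$.

In all cases, $\mathbb E[\zeta\zeta^\top]\le3KS$. Using $|\phi|\le1$ and $|\psi_i|^2\le5$, we get
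$$\mathbb E[hh^\top]\le15KS,\qquad\mathbb E[h^\top h]\le(2+10\eta^2)\,\mathbb E[\check\psi\check\psi^\top]\le(10+K)S\le15KS.$$

*Third step: the noise.* Let $v=\varphi^\top\theta^*$. By A2 and A3, given the past, $R_t+\gamma v(X_{t+1})-v(X_t)$ has a constant mean and variance at most $\sigma^2$. The constant cancels between the two copies.

By telescoping, given the roots, $G_i-\psi_i^\top\theta^*$ has mean zero and variance at most $\frac12\sigma^2\sum_{t<\ell}\gamma^{2t}\le\ell\sigma^2$. Hence $\mathbb E\varepsilon=0$ and $\mathbb E[\varepsilon\varepsilon^\top]\le(6K\ell\sigma^2/b)S$.

Proposition 4.1 applies with $\beta=15K=1/\alpha$. It yields
$$\mathbb E\operatorname{Var}_\mu(\widehat V-V)=2\,\mathbb E|\bar\theta_k-\theta^*|_\Sigma^2\le\frac{K^2}k\Big(60|\theta_0-\theta^*|^2+\frac{96\,d\ell\sigma^2}b\Big).$$
Finally, $k\ge n/(3b\ell)$. ∎

## B Proofs of the lower bounds

Lemmas 5.1 and 5.2 are unaffected by renaming the states, and the label is uniform and independent after one step. We therefore prove them for the chain $(z,U)$.

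### B.1 Proof of Lemma 5.1

We have $\gamma\le\frac54$, $|1-\gamma\rho|\le7\Xi$, $|v|\le\vartheta$ and $|w|\le\pi\vartheta/L$. This gives the bounds on $a_0$ and $a_1$. Since $\Xi\le3$, both are at most $\frac12$ in absolute value when $c_0$ is small. Then (3) is positive and sums to one, with
$$\mathbb E[\xi\mid z,U]=\epsilon u,\qquad\mathbb E[Z\mid z,U]=a_0+\epsilon ua_1.$$

For each fixed $U$, stage 2 is doubly stochastic on positions. Hence the uniform law is invariant for the kernel $P_0$ of stages 1–3. Since $P=(1-p)P_0+p\Pi$, it is invariant for $P$, and $g\ge p$.

The sine addition formula gives $Pv=\rho v+\epsilon uw$ when $y\ne0$. When $y=0$, both sides vanish because the sign of $j$ is redrawn. Therefore
$$\bar R=\tfrac\sigma2(a_0+\epsilon ua_1)=v-\gamma Pv.$$
As $\Pi v=0$, A1 implies $V=v$.

A step without reset changes $v$ by at most $\pi\vartheta/L$, and a reset changes it by at most $2\vartheta$. For small $c_0$, this gives
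$$\operatorname{Var}(R+\gamma v(X')\mid X)\le\frac{\sigma^2}2+2\gamma^2\Big(\frac{\pi^2}{L^2}+4p\Big)\vartheta^2\le\sigma^2.\qquad∎$$

### B.2 Proof of Lemma 5.2

We have $P^\tau-\Pi=(1-p)^\tau(P_0^\tau-\Pi)$. This settles the first case, since $e^{-2}<\frac14$. It also reduces the second case to $p=0$. Fix any initial state.

*First step: a long block.* Generate each step $\xi$ as follows. With probability $\epsilon$ the step is *marked*, and it is a sign of mean $u$. Otherwise it is a fair sign.

Consider the block of steps between the first and second refreshes. The two waiting times are geometric with parameter $r=20/\tau$. Both are at most $\tau/2$, except with probability at most $2e^{-9}$.

Let $N$ be the number of marked steps in the block. For each integer $i$,
$$\mathbb P(N=i)\le r\sum_{t\ge1}\mathbb P(\operatorname{Bin}(t,\epsilon)=i)\le r/\epsilon.$$
Since $\epsilon\tau\ge1000$, we get $\mathbb P(N\le\epsilon\tau/1000)\le\frac1{25}$. From now on, condition on the refresh times and marks, outside these exceptional events.

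*Second step: the displacement.* Add independent uniform noise on $[-\frac1{10\tau},\frac1{10\tau}]$ to the $q$ numbers encoded by the register of this block. They become independent and uniform on $[-1,1]$. The modified and original steps can be coupled to agree, except with probability at most $\frac1{20}$. We work with the modified steps.

Suppose entry $i$ is read by $N_i$ marked steps. A binomial variable with uniform success probability is uniform, so the number of these steps equal to $+1$ is uniform on $\{0,\dots,N_i\}$. Let $Y$ be the sum of these $q$ independent counts. Its law is log-concave, and
$$\operatorname{Var}Y\ge\sum_iN_i^2/12\ge N^2/(12q).$$
The largest atom $p^*$ of a log-concave law on $\mathbb Z$ is at most the inverse of its standard deviation (Bobkov et al., 2022, Theorem 1.1). Hence
$$Lp^*\le\frac{1000L\sqrt{12q}}{\epsilon\tau}\le0.07.$$

*Third step: uniformity.* The variable $Y$ is independent of all the other steps and of the register at time $\tau$, which is uniform. The coordinate $y$ at time $\tau$ equals $2Y$ plus a function of those other steps, modulo $L$.

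By unimodality, the total variation distance between $Y$ and $Y+1$ is $p^*$. So $Y\bmod L$ is within $Lp^*$ of uniform. Since $L$ is odd, the pair $(y,U)$ at time $\tau$ is also within $Lp^*$ of uniform.

If some step starts from $y=0$, then $j$ at time $\tau$ is uniform given the path of $(y,U)$. Otherwise the displacement during the block is less than $L$ in absolute value. Given the other steps, this confines $Y$ to at most $L$ values, so it has probability at most $Lp^*$.

The total variation distance at time $\tau$ is thus at most $2e^{-9}+\frac1{25}+\frac1{20}+0.14<\frac14$. ∎

### B.3 Proof of Lemma 5.3

Index the transitions by $e$, with parents before children. The functions $a_0,a_1$ are evaluated at the starting position of the transition under consideration.

*First step: the chain rule.* The law of $\mathcal F$ does not depend on $\theta$. Under $Q_0$, the reward signs are fair, mutually independent, and independent of $\mathcal F$. A sign of mean $x$ has divergence at most $x^2$ from a fair sign. The chain rule and Jensen's inequality give
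$$\operatorname{KL}(Q_\theta\|Q_0)\le\sum_e\mathbb E\Big[\mathbb E\big[Z_e\mid\mathcal F,(Z_f)_{f\ne e}\big]^2\Big],\tag{7}$$
with all expectations taken under $\theta$.

*Second step: the conditional mean.* The probability (3) equals
$$\tfrac14(1+a_0Z)(1+\epsilon u\chi),\qquad\text{where }\chi=\xi+\frac{a_1Z}{1+a_0Z}\in[-2,2].$$
These are the only factors of the likelihood that involve the cells or the reward signs.

Let $E$ be the set of transitions other than $e$ that read the same cell as $e$. It is determined by the refresh and reset indicators, and $|E|\le M':=M-1$. Put
$$\Lambda(u)=\prod_{f\in E}(1+\epsilon u\chi_f),\qquad\hat u=\frac{\sum_uu\Lambda(u)}{\sum_u\Lambda(u)},$$
where $u$ runs over the symmetric set $u(\mathbb G)$. Since (3) is affine in $u$, integrating out the cell gives
$$\mathbb E\big[Z_e\mid\mathcal F,(Z_f)_{f\ne e}\big]=a_0+\frac{\epsilon\hat u\,a_1}{1+\epsilon\hat u\,\xi_e}.\tag{8}$$

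*Third step: bounding $\hat u$.* Pair $u$ with $-u$. Using $|\tanh x|\le|x|$, and $|\operatorname{artanh}x-x|\le x^2$ for $|x|\le\frac12$, we obtain
$$|\hat u|\le\max_u\frac{|\Lambda(u)-\Lambda(-u)|}{\Lambda(u)+\Lambda(-u)}=\max_u\Big|\tanh\sum_{f\in E}\operatorname{artanh}(\epsilon u\chi_f)\Big|\le\epsilon\Big|\sum_{f\in E}\chi_f\Big|+4M'\epsilon^2.$$

The variable $\chi$ has mean zero under the law $\frac14(1+a_0Z)$. So, given the cells, the indicators, the roots and all earlier transitions, $\chi_f$ has mean at most $4\epsilon$ in absolute value and variance at most $4$. Splitting the sum into a martingale and its compensator gives
$$\Big\|\sum_{f\in E}\chi_f\Big\|_{L^2}\le2\sqrt{M'}+4M'\epsilon.$$

Therefore $\|\hat u\|_{L^2}\le10\,\epsilon\sqrt{M'}$ when $M'\epsilon^2\le1$. The same bound holds otherwise, since $|\hat u|\le1$. The denominator in (8) is at least $\frac34$, and substitution in (7) proves the lemma. ∎

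### B.4 From divergence to risk

**Lemma B.1.** *Suppose that every $\mathsf M_{\theta,W}$ with $\theta\in\{\pm\vartheta\}^d$ satisfies A1–A3 and $\operatorname{KL}(Q_\theta\|Q_0)\le d/4$. Then $\mathcal R_n\ge\vartheta^2/8$.*

*Proof.* Draw $\theta$ and $W$ uniformly and independently. Projecting on the span of the features and the constants can only reduce the loss. We may thus assume $\widehat V=\varphi^\top\hat\theta$, with loss $|\hat\theta-\theta|^2/(2d)$.

The sample contains at most $2n$ states. Their labels are independent of $\theta$, of $W$, and of the positions, registers and rewards. They are all distinct with probability at least $\frac12$. On this event, each observed $U+W_i$ uses its own entry of $W$. These masked registers are then uniform and independent of $(\theta,\mathcal F,(Z_e))$. So, on this event, $\hat\theta$ is a randomized function of $\mathcal D=(\mathcal F,(Z_e))$.

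Let $x_j=\mathbb E[\theta_j/\vartheta\mid\mathcal D]$, and write $I$ for mutual information. Pinsker's inequality and the independence of the coordinates of $\theta$ give
$$\sum_j\mathbb Ex_j^2\le2\sum_jI(\theta_j;\mathcal D)\le2I(\theta;\mathcal D)\le2\max_\theta\operatorname{KL}(Q_\theta\|Q_0)\le\frac d2.$$
The Bayes risk is therefore at least $\frac12\cdot\frac{\vartheta^2}{2d}\sum_j(1-\mathbb Ex_j^2)\ge\vartheta^2/8$. ∎

### B.5 Proof of Theorem 3.1

Let $c_1=(12C_0)^{-2}$.

*First case: $\lambda\ge c_1/\tau$.* Take $\epsilon=0$, $q=1$, $M=b\ell$ and $p=\min\{1,2/\tau\}$. Let $L$ be the smallest odd integer that is at least $\max\{3,\sqrt\tau\}$.

*Second case: $\lambda<c_1/\tau$.* Take $q=\ell$ if $b=1$, and $q=1$ if $b\ge2$. Set
$$p=\lambda,\qquad\epsilon=\frac{\sqrt q}{4\tau\sqrt\lambda}\le\frac14.$$
Let $L$ be the largest odd integer not exceeding $1/(4C_0\sqrt\lambda)$. Then $L\ge3$ and $\epsilon\tau\ge C_0L\sqrt q$.

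If $b=1$, the rotation ensures that a rollout reads each cell at most once, so $M=1$. If $b\ge2$, take $M=b\ell=\lambda^3\tau^4$, so that $M\epsilon^4\le\lambda$.

*Conclusion.* In both cases, we have
$$p\ge\lambda,\qquad L^{-2}\le C\lambda,\qquad\Xi\le C\kappa,\qquad(M-1)\epsilon^4\le\lambda.$$
Choose
$$\vartheta^2=c\,\min\Big\{\frac{d\sigma^2}{\kappa^2n},\ \frac{\sigma^2}\kappa,\ \frac{D^2}d\Big\}$$
with $c$ small. Lemmas 5.1 and 5.2 give A1–A3 and $g\ge\lambda$. Lemma 5.3 gives
$$\operatorname{KL}(Q_\theta\|Q_0)\le Cn\big(\kappa+\sqrt\lambda\cdot\sqrt\lambda\big)^2\frac{\vartheta^2}{\sigma^2}\le\frac d4.$$
Lemma B.1 finishes the proof. ∎

### B.6 Proof of Theorem 3.4

For $C_1$ large, the assumptions imply $\lambda=\ell/\tau^2<c_1/\tau$. Take $L,q,\epsilon$ as in the second case above, so that $M=1$.

Since $L^{-2}\le C\lambda\le C(\gamma-1)/C_1$, increasing $C_1$ ensures $\gamma\cos(\pi/L)\ge1$. Set
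$$p=1-\frac1{\gamma\cos(\pi/L)}\in[0,\gamma-1].$$
Then $\gamma\rho=1$, so $a_0=0$, and $\Xi\le C(\gamma-1)$.

Take $\vartheta^2=c\min\{\sigma^2/(\gamma-1),\,D^2/d\}$. Lemmas 5.1 and 5.2 give A1–A3. Lemma 5.3 gives $Q_\theta=Q_0$ for every $n$, and Lemma B.1 applies. ∎
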